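\documentclass[reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\cdf}{cdf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A short proof of convergence for quantum mechanical data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of Giannakis's theorem that data-driven quantum mechanical data assimilation converges in the limit of large data. Functions on the training samples are regarded as step functions in the $L^2$ space of the invariant measure. After composition with the kernel operator that defines the basis, the identity, the shift operators, and the measurement projectors become integral operators of a common form, which converge in norm by the bounded convergence theorem. This one limit yields the convergence of the basis and of all matrices used by the filter. No spectral convergence theorem for empirical operators is invoked. Examples on the circle show that two conventions implicit in the original statement, concerning repeated eigenvalues and measurements on partition boundaries, cannot be dropped.
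\end{abstract}

\maketitle

\section{Introduction}

Sequential data assimilation tracks a partially observed dynamical system by alternating forecasts with corrections based on measurements \cite{LawEtAl15}. In the quantum mechanical data assimilation (QMDA) framework of Giannakis \cite{Giannakis19}, knowledge of the system is stored in a density operator. Forecasts conjugate it by a Koopman operator, and measurements conjugate it by a spectral projector. In practice, these operators are replaced by $L\times L$ matrices in a basis of kernel eigenvectors, learned from $N$ samples of a trajectory. The main theorem of Ref.~\cite{Giannakis19} states that, as $N\to\infty$ at fixed $L$, the output of this scheme converges to that of the scheme built from the invariant measure $\mu$.

The original proof takes as an input the uniform convergence of the data-driven eigenfunctions \cite{DasEtAl21}. That result rests on work of von Luxburg, Belkin, and Bousquet \cite{VonLuxburgEtAl08}, which uses perturbation theory for compactly convergent operators on Banach spaces. Separate arguments are then given for the Koopman matrices and for the projectors. A later extension of QMDA \cite{FreemanEtAl23} also proves consistency by way of continuous functions. Recent accounts \cite{GiannakisMontgomery26,DonnoEtAl26} refer to the earlier papers for convergence, and we know of no other proof of the theorem.

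The aim of this work is to derive the convergence of the eigenfunctions, the Koopman matrices, and the projectors from one elementary limit. The basis consists of eigenfunctions of an integral operator, $G\phi_l=\lambda_l\phi_l$, so the matrix elements of any operator $A$ satisfy
\begin{equation}
\label{eqIdea}
\langle\phi_j,A\phi_l\rangle=\lambda_l^{-1}\langle\phi_j,AG\phi_l\rangle .
\end{equation}
It is therefore enough to approximate $AG$. For the operators in QMDA, $AG$ has a bounded kernel, and its data-driven counterpart is a step-function approximation of that kernel.

Transferring sampled functions to $L^2(\mu)$ is an established device. It is a form of Skorokhod's representation theorem \cite{Billingsley99}, it is standard in the theory of graph limits \cite{Lovasz12}, and Garc\'ia Trillos and Slep\v{c}ev \cite{GarciaTrillosSlepcev18} used it to prove consistency of spectral clustering. Closest to our argument is the work of Junge, Matthes, and Schmitzer \cite{JungeEtAl24}, who extend a discrete, kernel-smoothed transfer operator to $L^2(\mu)$ through a transport plan, and deduce spectral convergence from norm convergence. What we add is the observation that in QMDA the smoothing is undone exactly by~\eqref{eqIdea}, and that the same limit covers the discontinuous, data-dependent projectors.

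The paper is arranged as follows. Section~\ref{secQMDA} describes the scheme and its assumptions. Section~\ref{secConvergence} states the theorem and contains the whole proof. In Section~\ref{secCircle}, we use the circle rotation to show that the conventions in the statement are necessary. Section~\ref{secDiscussion} compares the proof with earlier ones, and Section~\ref{secConclusions} concludes. Appendix~\ref{appKernels} constructs the kernels used in the examples.

\section{\label{secQMDA}Data-driven formulation of quantum mechanical data assimilation}

\subsection{Modeling scenario}

We make the following assumptions.
\begin{enumerate}[{A}1), wide]
\item $\Phi^t$ is a continuous flow on a metric space $(M,d)$, with an ergodic invariant Borel probability measure $\mu$. The support $X$ of $\mu$ is compact, and is not a fixed point. The observation function $h:M\to\mathbb R$ is continuous.

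\item The training states $x_n=\Phi^{n\,\Delta t}(x_0)$, $n\in\mathbb N_0$, lie in a compact set $\mathcal X\supseteq X$. The sampling measures $\mu_N=\sum_{n<N}\delta_{x_n}/N$ converge weakly to $\mu$.

\item The kernels $p_N,p:\mathcal X\times\mathcal X\to\mathbb R$ are continuous and symmetric, and $p_N\to p$ uniformly. The operators
\begin{align*}
G_Nf&=\int p_N(\cdot,y)f(y)\,d\mu_N(y),\\
Gf&=\int p(\cdot,y)f(y)\,d\mu(y),
\end{align*}
on $L^2(\mu_N)$ and $L^2(\mu)$, have only strictly positive eigenvalues. For each of them, the largest eigenvalue is simple and has a constant eigenfunction.
\end{enumerate}
All of these, including the continuity of $h$, are among the standing assumptions in Section~V of Ref.~\cite{Giannakis19}.

Note that $\mu$ has no atoms. The orbit of an atom consists of atoms of equal mass, so it is finite, hence a fixed point, and by ergodicity it would be all of $X$. It follows that the $x_n$ are distinct, since a periodic sequence would make $\mu$ atomic.

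\subsection{Spectral discretization}

Fix $S\in\mathbb N$, let $\cdf_h(a)=\mu(\{h\le a\})$, and define
\begin{displaymath}
\xi_k=\inf\{a:\cdf_h(a)\ge k/S\},\quad 1\le k\le S-1.
\end{displaymath}
These points divide $\mathbb R$ into a partition $\Xi$ of consecutive intervals $\Xi_0,\ldots,\Xi_{S-1}$, each boundary point belonging to the interval on its right. Replacing $\mu$ by $\mu_N$ defines $\cdf_{h,N}$, $\xi_{k,N}$, and $\Xi_N=\{\Xi_{i,N}\}$. The remaining hypothesis of the original theorem is the following.
\begin{enumerate}[{A}1), wide]
\setcounter{enumi}{3}
\item $\mu(\{h=\xi_k\})=0$ for every $k$.
\end{enumerate}

\subsection{Operator representation and the assimilation cycle}

On $L^2(\mu)$, the Koopman operators and the measurement projectors are
\begin{displaymath}
U^{(q)}f=f\circ\Phi^{q\,\Delta t},\quad E_if=(1_{\Xi_i}\circ h)f,
\end{displaymath}
where $q\in\mathbb N_0$. Their counterparts on $L^2(\mu_N)$ are $E_{i,N}f=(1_{\Xi_{i,N}}\circ h)f$ and the shift
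\begin{displaymath}
U_N^{(q)}f(x_n)=\begin{cases}f(x_{n+q}),&n<N-q,\\0,&\text{otherwise}.\end{cases}
\end{displaymath}

List the eigenvalues of $G$ with multiplicity as $\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$. Given a spectral resolution $L$, a \emph{basis} will mean an orthonormal system $\phi_0,\ldots,\phi_{L-1}$ with $G\phi_j=\lambda_j\phi_j$ and $\phi_0=1$. An operator $A$ is represented by the $L\times L$ matrix $\bm A=[\langle\phi_j,A\phi_l\rangle_\mu]$.

The \emph{reference scheme} starts from the stationary state $\bar{\bm\rho}=\diag(1,0,\ldots,0)$, and applies steps of the form
\begin{equation}
\label{eqStep}
\bm\rho\mapsto\frac{\bm A^*\bm\rho\bm A}{\tr(\bm A^*\bm\rho\bm A)}.
\end{equation}
A forecast over time $q\,\Delta t$ uses $A=U^{(q)}$, and a measurement with value in $\Xi_i$ uses $A=E_i$. A finite record of measurement times and values thus leads to a state $\bm\rho$ at a time $t\in\Delta t\,\mathbb N_0$. The output consists of the probabilities
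\begin{equation}
\label{eqP}
\hat P_i(t)=\tr(\bm E_i\bm\rho).
\end{equation}

The \emph{data-driven scheme} processes the same record in the same way, using $\Xi_N$, $U_N^{(q)}$, $E_{i,N}$, and a basis $\phi_{j,N}$ for the leading eigenvalues $\lambda_{j,N}$ of $G_N$. Its output is denoted by $\hat P_{i,N}(t)$.

\section{\label{secConvergence}Convergence in the large-data limit}

Two conventions are implicit in Ref.~\cite{Giannakis19}. First, the record must be \emph{regular}, by which we mean that the reference scheme is defined [no denominator in~\eqref{eqStep} vanishes] and that no measured value equals a boundary point $\xi_k$. Second, if $\lambda_{L-1}=\lambda_L$ the reference scheme depends on the basis, so one has to say which basis is meant. In Ref.~\cite{Giannakis19} the bases are \emph{matched}; that is, $\phi_{j,N}$ and $\phi_j$ have continuous representatives with $\varphi_{j,N}\to\varphi_j$ uniformly on $\mathcal X$.

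Part (a) below is thus Theorem~1 of Ref.~\cite{Giannakis19}. Parts (b) and (c) assume nothing about the convergence of eigenfunctions.

\begin{thm}
\label{thmMain}
Under A1--A4, $\Xi_N$ converges to $\Xi$, i.e., $\xi_{k,N}\to\xi_k$ for every $k$. Moreover, for every $L$, the convergence
\begin{equation}
\label{eqMain}
\hat P_{i,N}(t)\to\hat P_i(t),
\end{equation}
for all $i$, all $t\in\Delta t\,\mathbb N_0$, and all regular records, holds in the following senses:
\begin{enumerate}[(a), wide]
\item as $N\to\infty$, if the bases are matched;
\item as $N\to\infty$ for any choice of bases, if $\lambda_{L-1}>\lambda_L$;
\item for any choice of data-driven bases, along a further subsequence of any given subsequence, with a suitable reference basis.
\end{enumerate}
\end{thm}

Besides bounded convergence, the proof uses four textbook facts.
\begin{enumerate}[{F}1), wide]
\item Weak convergence implies $\mu_N(B)\to\mu(B)$ for every Borel set $B$ with $\mu(\partial B)=0$.
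\item For a measure without atoms, a set of measure $m$ has subsets of every measure in $[0,m]$.
\item An integral operator with an $L^2$ kernel is compact, and its norm is at most the $L^2$ norm of the kernel.
\item By the min--max principle, the $j$-th largest eigenvalues of two compact, non-negative operators differ by at most the norm of the difference of the operators.
\end{enumerate}

We begin by dividing $X$ into $N$ pieces of equal mass, one for each sample.

\begin{lem}
\label{lemMaps}
There are Borel maps $z_N:X\to\{x_0,\ldots,x_{N-1}\}$, taking each value on a set of measure $1/N$, such that $d(z_N(x),x)\to0$ in $\mu$-measure.
\end{lem}

\begin{proof}
Given $\epsilon>0$, cover $\mathcal X$ by finitely many balls of diameter at most $\epsilon$ with $\mu$-null boundaries, and take successive differences to obtain disjoint sets $B_r$. By F1, $m_r=\min\{\mu(B_r),\mu_N(B_r)\}$ tends to $\mu(B_r)$. Using F2, share a subset of $B_r\cap X$ of measure $m_r$ equally among the samples lying in $B_r$. No sample receives more than $1/N$, and we use the rest of $X$ to bring each up to $1/N$. Only this rest, of measure $1-\sum_rm_r\to0$, can be moved by more than $\epsilon$. Now let $\epsilon$ tend to zero sufficiently slowly with $N$.
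\end{proof}

It follows that $J_Nf=f\circ z_N$ defines an isometry from $L^2(\mu_N)$ into $L^2(\mu)$, so that $J_N^*J_N=I$.

\begin{proof}[Proof of Theorem~\ref{thmMain}]
We treat in turn (i) the partition; (ii) the operators; (iii) the basis; and (iv) the probabilities.

(i) Let $a<\xi_k<a'$. Then
\begin{equation}
\label{eqCDF}
\cdf_h(a)<k/S<\cdf_h(a').
\end{equation}
The first inequality holds by definition of $\xi_k$. If the second failed, then $\cdf_h(\xi_k)=\cdf_h(a')=k/S$, so the open set $\{\xi_k<h<a'\}$ would be null and would miss $X$. By the intermediate value theorem along orbits, $X\cap\{h\le\xi_k\}$ would be an invariant set of measure $k/S$, contradicting ergodicity.

If $a$ and $a'$ are continuity points of $\cdf_h$, then by F1 the inequalities~\eqref{eqCDF} hold also for $\cdf_{h,N}$ at large $N$, giving $a\le\xi_{k,N}\le a'$. Continuity points are dense, so $\xi_{k,N}\to\xi_k$.

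(ii) Let $(A_N,A)$ be any of the pairs
\begin{displaymath}
(I,I),\quad(U_N^{(q)},U^{(q)}),\quad(E_{i,N},E_i).
\end{displaymath}
We claim that, in the operator norm on $L^2(\mu)$,
\begin{equation}
\label{eqLimit}
J_NA_NG_NJ_N^*\to AG.
\end{equation}

In each case $A_Nf=w_N\cdot(f\circ\Phi^\tau)$ and $Af=w\cdot(f\circ\Phi^\tau)$, where $\tau$ is $0$ or $q\,\Delta t$, and $w_N,w$ are indicator functions. Moreover, $w_N\circ z_N\to w$ in measure. Indeed, these two functions are equal for the first pair, and differ on a set of measure at most $q/N$ for the second. For the third, they can differ at $x$ only if, for some $k$,
\begin{displaymath}
\lvert h(x)-\xi_k\rvert\le\lvert h(z_N(x))-h(x)\rvert+\lvert\xi_{k,N}-\xi_k\rvert.
\end{displaymath}
The left-hand side is almost everywhere positive by A4, while the right-hand side tends to zero in measure.

By definition of the adjoint, $G_NJ_N^*g=\int p_N(\cdot,z_N(y))g(y)\,d\mu(y)$. Hence the two sides of~\eqref{eqLimit} are integral operators with the respective kernels
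\begin{gather*}
w_N(z_N(x))\,p_N\bigl(\Phi^\tau(z_N(x)),z_N(y)\bigr),\\
w(x)\,p\bigl(\Phi^\tau(x),y\bigr).
\end{gather*}
All arguments of $p_N$ and $p$ lie in $\mathcal X$, where $p_N\to p$ uniformly and $p$ and $\Phi^\tau$ are uniformly continuous. The first kernel therefore tends to the second boundedly in measure, and hence in $L^2(\mu\times\mu)$. By F3, this proves~\eqref{eqLimit}.

(iii) The operator $J_NG_NJ_N^*$ has nonzero eigenvalues $\lambda_{j,N}$, with orthonormal eigenvectors $u_{j,N}=J_N\phi_{j,N}$. It tends to $G$ in norm, by~\eqref{eqLimit} with $A=I$. Thus $\lambda_{j,N}\to\lambda_j>0$ by F4, and consequently
\begin{displaymath}
u_{j,N}-\lambda_j^{-1}Gu_{j,N}\to0.
\end{displaymath}
Since $G$ is compact, every subsequence has a further subsequence along which
\begin{equation}
\label{eqBasis}
u_{j,N}\to\phi_j\ \text{in $L^2(\mu)$},\quad0\le j<L,
\end{equation}
for some vectors $\phi_j$. These are orthonormal and satisfy $G\phi_j=\lambda_j\phi_j$ and $\phi_0=1$, so they form a basis.

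(iv) Along any sequence for which~\eqref{eqBasis} holds, \eqref{eqLimit} gives
\begin{align*}
\langle\phi_{j,N},A_N\phi_{l,N}\rangle_{\mu_N}
&=\lambda_{l,N}^{-1}\langle u_{j,N},J_NA_NG_NJ_N^*u_{l,N}\rangle_\mu\\
&\to\lambda_l^{-1}\langle\phi_j,AG\phi_l\rangle_\mu=\langle\phi_j,A\phi_l\rangle_\mu.
\end{align*}
Thus all matrices of the scheme converge. For a regular record, (i) shows that at large $N$ both schemes assign each measured value the same index $i$. Their outputs then result from the same finite composition of~\eqref{eqStep} and~\eqref{eqP}, which is continuous in the matrices wherever its denominators are nonzero. Hence $\hat P_{i,N}(t)$ is eventually defined, and~\eqref{eqMain} holds along that sequence. Together with (iii), this proves (c).

If the bases are matched, $u_{j,N}=\varphi_{j,N}\circ z_N$ tends to $\varphi_j$ boundedly in measure. Then~\eqref{eqBasis} holds along the full sequence, which proves (a).

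If $\lambda_{L-1}>\lambda_L$, all reference bases span the same space. A change of basis conjugates every matrix by one unitary matrix and fixes $\bar{\bm\rho}$, so it affects neither $\hat P_i(t)$ nor regularity. All the subsequential limits in (c) therefore agree, which proves (b).
\end{proof}

Both conventions are mild. By A4 and invariance, a true signal started from $\mu$-almost any state avoids the $\xi_k$ at all times in $\Delta t\,\mathbb N_0$. Matching only selects one of the limits found in step (iii). Indeed, whenever~\eqref{eqBasis} holds, the Cauchy--Schwarz inequality shows that the representatives
\begin{displaymath}
\varphi_{j,N}=\lambda_{j,N}^{-1}\int p_N(\cdot,z_N(y))\,u_{j,N}(y)\,d\mu(y)
\end{displaymath}
converge uniformly on $\mathcal X$ to $\lambda_j^{-1}\int p(\cdot,y)\phi_j(y)\,d\mu(y)$.

\section{\label{secCircle}Examples for the circle rotation}

This section is not needed for the proof. It shows that~\eqref{eqMain} is false in general if either convention is omitted.

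Let $\Phi^t(\theta)=\theta+t$ on $M=S^1$, and take $h(\theta)=\cos\theta$ and $S=2$, so that $\xi_1=0$. We sample from $x_0=0$ with $\Delta t=2\pi\alpha$, where
\begin{displaymath}
\alpha=\frac12+\sum_{m=1}^\infty3^{-m!}.
\end{displaymath}
Since $\alpha$ is irrational, A2 holds and $\gamma=\cos\Delta t\neq0$. Let $p$ be the kernel with eigenfunctions
\begin{displaymath}
e_0=1,\quad e_{2m-1}=\sqrt2\cos m\theta,\quad e_{2m}=\sqrt2\sin m\theta,
\end{displaymath}
and eigenvalues $\lambda_0=1$ and $\lambda_{2m-1}=\lambda_{2m}=4^{-m}$. Appendix~\ref{appKernels} constructs kernels $p_N$, meeting the requirements of Ref.~\cite{Giannakis19}, for which $(\varphi_{1,N},\varphi_{2,N})$ tends uniformly to $(e_1,e_2)$ along even $N$, and to $(e_2,e_1)$ along odd $N$. Step (iv) of the proof applies along each parity.

Consider one measurement $a$ at time $\Delta t$, followed by a forecast to time $t=2\,\Delta t$. In the reference scheme, the first forecast leaves $\bar{\bm\rho}$ unchanged. If $a\in\Xi_i$, the final state is the projection onto the line spanned by $v=\Pi U^{(1)*}\Pi E_ie_0$, where $\Pi$ projects onto the span of the basis. Hence $\hat P_1(t)=\langle v,E_1v\rangle_\mu/\langle v,v\rangle_\mu$. Among $e_0,e_1,e_2$, the diagonal matrix elements of $E_1$ equal $1/2$, and the only nonzero off-diagonal ones couple $e_0$ and $e_1$, with value $c=\sqrt2/\pi$.

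\subsection{Truncation within an eigenspace}

Let $L=2$ and $a>0$. The basis $(e_0,e_1)$ gives $v=\frac12+c\gamma e_1$, and the basis $(e_0,e_2)$ gives $v=\frac12$. Along even and odd $N$, the probability $\hat P_{1,N}(t)$ therefore tends to the different limits
\begin{displaymath}
\frac12+\frac{8\gamma}{\pi^2+8\gamma^2}\quad\text{and}\quad\frac12.
\end{displaymath}
Thus the subsequence in Theorem~\ref{thmMain}(c) cannot be avoided.

\subsection{Measurement at a boundary point}

Let $L=3$, so that $\lambda_{L-1}>\lambda_L$, and let $a=0$. For $m\ge3$, truncating the series for $\alpha$ at its $m$-th term gives a reduced fraction $r/Q$, with $Q=2\cdot3^{m!}$ and $\lvert\alpha-r/Q\rvert<1/(2Q^2)$. Because $Q\equiv2\pmod4$, all multiples of $1/Q$ lie at distance at least $1/(2Q)$ from $\pm1/4$. Hence $\cos x_n$ has the sign of $\cos(2\pi nr/Q)$ for $0\le n\le Q$.

Exactly half of the first $Q$ values are therefore negative, the other half are positive, and the next one is positive. It follows that $\xi_{1,Q}<0<\xi_{1,Q+1}$, so the measurement receives the index $1$ when $N=Q$ and the index $0$ when $N=Q+1$. These indices give $v=\frac12\pm c(\gamma e_1+e_2\sin\Delta t)$. As a result, $\hat P_{1,N}(t)$ has the two limit points $\frac12\pm8\gamma/(\pi^2+8)$.

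\section{\label{secDiscussion}Discussion}

Table~\ref{tableComparison} compares the two proofs. The saving comes from the choice of space. On $C(\mathcal X)$, the empirical kernel operators do not converge in norm, because $\mu_N$ and $\mu$ are mutually singular. This is why the approach of Ref.~\cite{VonLuxburgEtAl08} needs a weaker mode of convergence and its own perturbation theory. On $L^2(\mu)$, the embedded operators are self-adjoint and converge in norm, so the min--max principle suffices.

\begin{table*}
\caption{\label{tableComparison}Ingredients of the original proof and of the proof in Section~\ref{secConvergence}.}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}lll}
\hline
&Ref.~\cite{Giannakis19}&This work\\
\hline
Common space&$C(\mathcal X)$, by continuous extension&$L^2(\mu)$, by step functions\\
Partition&Cited result on quantiles&Direct, from ergodicity\\
Eigenfunctions&Cited spectral convergence theory \cite{VonLuxburgEtAl08,DasEtAl21}&Eq.~\eqref{eqLimit} with $A=I$\\
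Koopman matrices&Limit of time averages&Eq.~\eqref{eqLimit} with $A=U^{(q)}$\\
Projector matrices&Weak convergence of signed measures on moving sets&Eq.~\eqref{eqLimit} with $A=E_i$\\
\hline
\end{tabular*}
\end{table*}

For a fixed positive-definite kernel, norm convergence is also available in the associated reproducing kernel Hilbert space, as shown for independent samples by Rosasco, Belkin, and De Vito \cite{RosascoEtAl10}. That space, however, changes with the kernel, and in general it is preserved neither by $U^{(q)}$ nor by $E_i$. Further arguments would thus be needed for the $N$-dependent kernels and the matrices of QMDA.

Our argument also replaces two steps that need more care in the arXiv version of Ref.~\cite{Giannakis19}. There, continuity of the quantile function is inferred from A4. What is required is instead that $\cdf_h$ not be flat to the right of $\xi_k$, which step (i) obtains from ergodicity. In addition, the error caused by moving a partition element is bounded there by the difference of two masses, whereas the mass of the symmetric difference is needed. Step (ii) controls the set on which the two indicator functions differ.

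\section{\label{secConclusions}Conclusions}

We have proved the large-data convergence of QMDA using only textbook measure theory and Hilbert space theory. Once the partition is known to converge, everything follows from the limit~\eqref{eqLimit}, including the spectral convergence that the original proof takes from the literature. The proof also identifies what happens when the truncation splits an eigenspace. Like the original theorem, the result concerns fixed $L$ and a finite record, and gives no rate. Since the error in~\eqref{eqLimit} is bounded by the $L^2$ distance between two explicit kernels, estimates of $d(z_N(x),x)$ are a natural starting point for quantitative versions.

\appendix

\section{\label{appKernels}Kernels for the circle rotation}

In the setting of Section~\ref{secCircle}, let $N$ be large. Apply the Gram--Schmidt procedure in $L^2(\mu_N)$ to $e_0,e_1,e_2$, obtaining trigonometric polynomials $e_{0,N}=1$, $e_{1,N}$, and $e_{2,N}$. For $j\ge3$, put
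\begin{displaymath}
e_{j,N}=e_j-\sum_{l=0}^2\langle e_{l,N},e_j\rangle_{\mu_N}e_{l,N}.
\end{displaymath}
These functions are bounded uniformly in $j$ and $N$, and by A2, $e_{j,N}\to e_j$ uniformly for each $j$. The kernels
\begin{displaymath}
p_N=\sum_{j=0}^\infty\lambda_j\,e_{j,N}\otimes e_{j,N}+\frac{(-1)^N}{N}\,e_{1,N}\otimes e_{1,N}
\end{displaymath}
are therefore continuous, symmetric, and positive-definite, and converge uniformly to $p$.

Since $p\ge1-2\sum_{m\ge1}4^{-m}=1/3$, we have $p_N>0$ at large $N$. Also $G_N1=1$, so $p_N$ is a Markov kernel. The $e_{j,N}$ span the trigonometric polynomials, and hence $L^2(\mu_N)$, so $G_N$ is strictly positive.

Finally, $e_{0,N}$, $e_{1,N}$, and $e_{2,N}$ are eigenfunctions of $G_N$, with eigenvalues $1$, $1/4+(-1)^N/N$, and $1/4$. Because $e_{2m-1}^2+e_{2m}^2=2$, the trace of $G_N$ on their orthogonal complement is at most $2\sum_{m\ge2}4^{-m}=1/6$. At large $N$ these three eigenvalues are thus the largest, and the order of the last two alternates with the parity of $N$, as required.

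\end{document}
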